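# Power-Law Scaling Forces Smooth Submanifolds in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the manifold assumption behind correlation-type dimension estimators can be recovered from the scaling law it is used to prove. If the local correlation integral of an arbitrary probability measure on $\mathbb{R}^d$ follows a power law with relative error $O(h^2)$ at almost every point, then the measure is carried by countably many $C^2$ submanifolds. This is a second-order version of Preiss' density theorem. An error $O(h^{2\alpha})$ with $\alpha<1$ gives $C^{1,\alpha}$ submanifolds, and these classes are optimal. A uniform expansion to all orders makes the support a $C^\infty$ submanifold with $C^\infty$ density outside a closed null set. An almost everywhere expansion to all orders does not suffice for this.

## 1. Introduction

Estimators of intrinsic dimensionality have relied on power laws since the work of Grassberger and Procaccia (1983). The quantity behind their estimator, and behind the U-statistic of Hein and Audibert (2005), is the local correlation integral of the data distribution $P$,
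$$I(x,h)=\int k\big(|x-y|^2/h^2\big)\,dP(y).$$
Suppose that $P$ has a smooth density $p$ on a smooth $m$-dimensional submanifold $M$ with second fundamental form $\Pi$. Hein and Audibert base their analysis on the expansion
$$h^{-m}I(x,h)=C_1p+C_2h^2\Big(\tfrac12\Delta_Mp+\tfrac14p\,|\Pi|^2-\tfrac18p\,|\operatorname{tr}\Pi|^2\Big)+o(h^2).\tag{1}$$
The left side can be estimated from distances, while the manifold is only postulated. In this paper we ask whether such an expansion can hold when there is no smooth manifold.

Earlier results on this question are of two kinds. The first kind uses only the masses of balls. By Marstrand (1964) and Preiss (1987), a power law at almost every point forces an integer exponent and a covering by $C^1$ submanifolds; see also Tolsa and Toro (2015) and Pigati (2026). This gives tangent planes but no curvature. If the law holds uniformly on the support with a Hölder error, David et al. (2001) and Preiss et al. (2009) obtain $C^{1,\beta}$ regularity for some $\beta>0$, and Tejeda (2025) treats an anisotropic version. Higher regularity is known when the mass of a ball is exactly independent of its center (Kirchheim & Preiss, 2002).

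Results of the second kind start from geometric information. They assume closeness to planes or polynomial graphs (Santilli, 2019; Ghinassi, 2020; Del Nin & Idu, 2022) or a weak mean curvature (Menne, 2013), or they fit manifolds of prescribed reach and volume (Fefferman et al., 2016).

We obtain curvature from the scaling law alone. Theorem 2 shows that the error $O(h^2)$ in (1), assumed only almost everywhere, places $P$ on countably many $C^2$ submanifolds. Theorem 4 shows that uniform expansions of higher order give correspondingly many derivatives. To our knowledge neither statement was known, even for curves.

There are two obstacles. The terms in (1) can cancel, as Hein and Audibert suspected in one of their experiments, so a bound on their sum does not bound the curvature. Moreover, an almost everywhere hypothesis leaves uncontrolled holes and outliers at every scale. We derive a limit system which tolerates holes and outliers, and show that in it the terms able to cancel $|\Pi|^2$ form a martingale across scales.

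The blow-up scheme is in the tradition of Allard (1972) and Simon (1997). Lemma 2 uses a telescoping idea from control theory (Lebeau & Robbiano, 1995). Proposition 2 adapts Preiss' proof that a uniform measure which is flat at infinity is flat.

## 2. Theoretical Background

Throughout, $P$ is a Borel probability measure on $\mathbb{R}^d$. The kernel is $k(s)=e^{-s}$ or $k(s)=(1-s)_+^J$ with $J\in\{0,1,\dots\}$. Here $J=0$ is the indicator of Grassberger and Procaccia, and $J=1$ is the kernel of Hein and Audibert. For $0<\alpha\le1$ we call $x$ an *$\alpha$-scaling point* if there are real numbers $c,l>0$ with
$$I(x,h)=c\,h^l\big(1+O(h^{2\alpha})\big),\qquad h\to0.\tag{2}$$
The numbers $c,l$ and the implied constant may depend on $x$.

We write $\mathcal H^m$ for Hausdorff measure, $\omega_l=\pi^{l/2}/\Gamma(1+l/2)$, $B_R=B(0,R)$, and
$$\Phi_t(y)=(2\pi t)^{-m/2}e^{-|y|^2/2t},\qquad u(x,t)=\int\Phi_t(x-y)\,dP(y).$$
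Convolution with $\Phi_t$ on $\mathbb{R}^m$ is denoted by $G_t$. We start from the first-order theory.

**Theorem 1 (Marstrand, 1964; Preiss, 1987)** *Let $\mu\ne0$ be a Radon measure on $\mathbb{R}^d$ and $l>0$. Suppose that $\theta(x)=\lim_{r\to0}\mu(B(x,r))/(\omega_lr^l)$ exists in $(0,\infty)$ for $\mu$-a.e. $x$. Then $l$ is an integer and $\mu=\theta\,\mathcal H^l|_Z$, where $Z$ is contained in countably many $l$-dimensional $C^1$ submanifolds.*

This reduces the problem to the following situation, in which we write $y=(y',y'')\in\mathbb{R}^m\times\mathbb{R}^{d-m}$.

**Assumption 1**
- *$M$ is the graph of a $C^1$ map $\mathbb{R}^m\to\mathbb{R}^{d-m}$ with slope at most $1$,*
- *$E\subset M$ is compact and $P|_E=p\,\mathcal H^m|_E$ with $p>0$,*
- *$|u(y,t)-p(y)|\le Ct^\alpha$ for all $y\in E$ and $t>0$.*

**Lemma 1** *Up to a $P$-null set, the $\alpha$-scaling points are covered by countably many sets $E$, each of which satisfies Assumption 1 in suitable coordinates, with $l=m$ on $E$.*

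**Proof:** The identity
$$e^{-s}=\frac1{J!}\int_0^\infty(1-s/a)_+^J\,a^Je^{-a}\,da\tag{3}$$
transfers (2) to the Gaussian kernel. Thus $|u(x,t)-p(x)|\le Ct^\alpha$, where $u$ is defined with $l(x)$ in place of $m$. Karamata's Tauberian theorem gives $P(B(x,r))\sim p(x)\omega_lr^l$. Let $Z_n$ be the set where one can take $C\le n$ and $p,l\in[1/n,n]$. These conditions are closed in $(x,p,l)$, so $Z_n$ is closed and $l$ is continuous on it.

Let $x$ be a point of $P$-density one of $Z_n$, and let $\nu$ be a weak limit of $r^{-l(x)}P(x+r\,\cdot)$ as $r\to0$. Each $y\in\operatorname{supp}\nu$ is a limit of rescaled points of $Z_n$. Comparing two values of $t$ at these points shows that $t^{-l(x)/2}\int e^{-|y-y_1|^2/2t}d\nu(y_1)$ is constant in $t$. By uniqueness of the Laplace transform, $\nu(B(y,R))/R^{l(x)}$ is constant in $R$. Hence $l(x)$ is an integer by Theorem 1. Now apply Theorem 1 to the restriction of $P$ to $Z_n\cap\{l=m\}$ and cut the submanifolds into small pieces. □

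Assumption 1 is in force until Theorem 2. It implies that $p$ is continuous on $E$ and that $P(B(y,r))\le Cr^m$ for $y\in E$. For compact sets $K\subset E_0\subset E$ we write $K\prec E_0$ if
$$P(B(x,r)\setminus E_0)+\mathcal H^m(M\cap B(x,r)\setminus E_0)=o(r^m)\quad\text{uniformly for }x\in K.$$
By the density theorem and Egorov's theorem, countably many such $K$ exhaust $E_0$ up to a null set. We fix $K\prec E$. For $x\in K$ define the *excess*
$$e(x,r)=\min_\ell\frac1{r^{m+2}}\int_{B(x,r)}|y''-\ell(y')|^2dP+\min_a\frac1{r^m}\int_{B(x,r)\cap E}|p(y)-a(y')|\,dP,$$
where $\ell$ and $a$ are affine. It has three elementary properties.

- **(E1)** $e$ is bounded, and $e(x,r)\to0$ uniformly on $K$ as $r\to0$. To see this, test with the tangent of $M$ and with $a=p(x)$.
- **(E2)** $e(y,s)\le(r/s)^{m+2}e(x,r)$ if $B(y,s)\subset B(x,r)$.
- **(E3)** For bounded $r$ the projection of $E\cap B(x,r)$ has volume at least $cr^m$. So the mean absolute value of an affine function over this set controls its supremum on $B(x',r)$. In particular, if $s$ and $r$ in (E2) are comparable, the minimizers $\ell$ for the two balls differ on $B(x',r)$ by at most $Cr\sqrt{e(x,r)}$, and the minimizers $a$ by at most $Ce(x,r)$.

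### 2.1. Linearization

The hypothesis holds only on $E$. The next lemma carries information across the holes of $E$.

**Lemma 2** *There are $\delta,C>0$, depending only on $m$, with the following property. Let $H$ solve $\partial_tH=\frac12\Delta H$ on $\mathbb{R}^m\times[\frac12,1]$ and grow at most linearly. Suppose that $|H(v,t)|\le e^{|v|}$ on $\Omega\times[\frac12,1]$, where $|B_R\setminus\Omega|\le\delta|B_R|$ for all $R\ge1$. Then $|H(\zeta,1)|\le Ce^{C|\zeta|^2}$ for all $\zeta\in\mathbb{C}^m$.*

**Proof:** Put $\tau_i=2^{-i-1}$, $t_i=\frac12+\tau_i$ and $M_i=1+\sup_v|H(v,t_i)|e^{-|v|^2/4\tau_i}$. The sequence $M_i$ is bounded. From $H(\cdot,t_{i-1})=G_{\tau_i}H(\cdot,t_i)$ we get
$$|H(\zeta,t_{i-1})|\le2^{m/2}M_i\,e^{|\zeta|^2/2\tau_i}.$$
Fix a real $v$ and put $\rho=1+|v|$. For $|\zeta-v|\le\rho$ the right side is at most $N=2^{m/2}M_ie^{(1+4|v|^2)/\tau_i}$. By polar coordinates, some diameter of $B(v,\rho)$ lies in $\Omega$ up to a fraction $2\delta^{1/m}$ of its length.

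On the complex disc with this diameter, $\psi=(\log|H(\cdot,t_{i-1})|-1-2|v|)/\log N$ is subharmonic, at most $1$, and at most $0$ on $\Omega$. In each half disc, $\psi$ is bounded by the harmonic measure of the arc together with the exceptional part of the diameter. Its mean over the circle of radius $s\rho$ is therefore at most $Cs+o(1)$ as $\delta\to0$. Choosing first $s$ and then $\delta$ gives $\psi(v)\le1/64$, that is, $|H(v,t_{i-1})|\le e^{1+2|v|}N^{1/64}$.

It follows that $\log M_{i-1}\le C2^i+\frac1{64}\log M_i$. Iteration gives $M_1\le C$, and the displayed bound with $i=1$ finishes the proof. □

Let $\frac12<\gamma\le1$. A *$\gamma$-sequence* consists of $x_j\in K$ and $r_j,\epsilon_j>0$ such that $\epsilon_j\to0$, $r_j^{2\alpha}=o(\epsilon_j)$, and for every $R\ge1$
$$e(x_j,Rr_j)\le\epsilon_jR^2,\qquad\limsup_j e(x_j,Rr_j)/\epsilon_j\le R^{2\gamma}.$$
Let $\ell_j,a_j$ be minimizers for $e(x_j,r_j)$. By (E1) and (E3), $\ell_j$ is within $o(r_j)$ of the tangent of $M$ on $B(x_j',r_j)$. Put $L=\nabla\ell_j$, $A_j=(1+L^TL)^{-1/2}$ and $\tilde A_j=(1+LL^T)^{1/2}$. The equations
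$$y'-x_j'=r_j(A_jv-L^T\tilde A_j^{-1}w),\qquad y''-\ell_j(y')=r_j\tilde A_jw$$
define rescaled orthonormal coordinates $(v,w)$. Let $\nu_j$ be the measure $P/(p(x_j)r_j^m)$ in these coordinates. It converges to Lebesgue measure on $\{w=0\}$. We magnify the deviations from this limit by setting
$$z=\frac w{\sqrt{\epsilon_j}},\qquad\bar a_j(v)=\frac{a_j(x_j'+r_jA_jv)}{p(x_j)},\qquad\lambda_j=\frac{p/p(x_j)-\bar a_j(v)}{\epsilon_j}\ \text{ on }E.$$
Let $\sigma_j$ be the image of $\nu_j|_E$ in the variables $(v,z)$.

**Proposition 1** *Along a subsequence $\sigma_j\to\sigma$, where $\sigma$ has Lebesgue measure as its $v$-marginal and $\int_{|v|\le R}|z|^2d\sigma\le CR^{m+2+2\gamma}$ for $R\ge1$. Put $\Gamma=\operatorname{supp}\sigma$ and*
$$g(v,t)=\int\Phi_t(v-v_1)z_1\,d\sigma,\qquad b_0(v,t)=\min_{\ell\text{ affine}}\int\Phi_t(v-v_1)|z_1-\ell(v_1)|^2d\sigma.$$
*There are smooth functions $\Psi$ and $b\ge b_0$ on $\mathbb{R}^m\times(0,\infty)$, and a function $\lambda$ on $\Gamma$, such that*
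$$(\partial_t-\tfrac12\Delta)\Psi=\frac b{2t^2},\tag{4}$$
$$\Psi(v,t)=\lambda(v,z)+\frac{|z-g(v,t)|^2}{2t}\qquad\text{for }(v,z)\in\Gamma,\ t>0.\tag{5}$$
*Moreover:*

*(a) $\Psi$ is analytic in $v$. For $R=\sqrt t\ge1$ and $|v|\le R$ we have $|\nabla^ig|\le C_iR^{1+\gamma-i}$ and $|\nabla^i\Psi|\le C_iR^{2\gamma-i}$.*

*(b) $\lambda_j\to\lambda$ along points of $E$ whose coordinates $(v,z)$ converge to a point of $\Gamma$.*

*(c) Call the limit trivial if $b\equiv0$ and $\lambda$ is an affine function of $v$. In that case $e(x_j,r_j)=o(\epsilon_j)$ along the subsequence.*

**Proof:** We first show that, uniformly in $R\ge1$,
$$R^{-m-2}\int_{B_R}|z|^2d\nu_j+R^{-m}\int_{B_R\cap E}|\lambda_j|\,d\nu_j\le CR^{2\gamma}+o(1)R^3.\tag{6}$$
For $R\ge1/r_j$ this holds because $1/\epsilon_j=o(R^2)$. For smaller $R$ we have $e(x_j,Rr_j)/\epsilon_j\le CR^{2\gamma}+o(1)R^3$. Since $2\gamma>1$, summing (E3) over dyadic scales gives the same bound with the fixed competitors $\ell_j,a_j$.

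It remains to replace $a_j(y')$ by $p(x_j)\bar a_j(v)$, which costs $Cr_j|\nabla a_j||w|$. By (E3),
$$r_j|\nabla a_j|\le Cr_j+C\sum_{R\text{ dyadic}}e(x_j,Rr_j)/R.$$
With $\rho=R\sqrt{\epsilon_j}$, a term of this sum is at most $C\sqrt{\epsilon_j}\min(\rho,1/\rho)$. By (E1) and $r_j=o(\sqrt{\epsilon_j})$, it is $o(\sqrt{\epsilon_j})$ for $\rho$ in any compact subset of $(0,\infty)$. So the cost is $o(\epsilon_j)|z|$, and (6) follows. The claims about $\sigma$ and $g$ follow from (6).

Let $u_j=\Phi_t*\nu_j$ and $S_j(v,t)=(u_j((v,0),t)-\bar a_j(v))/\epsilon_j$. Let $g_j$ and $V_j$ be the integrals of $z_1$ and $|z_1|^2$ against $\Phi_t(v-v_1)e^{-|w_1|^2/2t}d\nu_j$. Differentiation gives
$$(\partial_t-\tfrac12\Delta)S_j=V_j/2t^2,\qquad\nabla_wu_j((v,0),t)=\sqrt{\epsilon_j}\,g_j/t.$$
By (6) and $\nu_j(B_R)\le CR^m$, the functions $u_j,g_j,V_j$ and their derivatives grow at most polynomially, uniformly in $j$ and locally uniformly in $t$. Along a subsequence they converge smoothly to $e^{-|w|^2/2t}$, to $g$, and to some $V\ge\int\Phi_t(v-v_1)|z_1|^2d\sigma$. The mass outside $E$ does not contribute to $g$, by Cauchy–Schwarz. On $E$, Assumption 1 and Taylor's formula in $w$ give
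$$\lambda_j=S_j(v,t)+\frac{z\cdot g_j(v,t)}t+\frac12\nabla_w^2u_j((v,\theta w),t)(z,z)+o(1)\tag{7}$$
for some $\theta\in[0,1]$.

Next we bound $S_j(\cdot,1)$. It equals $H_j(\cdot,1)$, where
$$H_j(v,t)=\frac1{\epsilon_j}\Big(\int\Phi_t(v-v_1)e^{-|w_1|^2/2}d\nu_j-\bar a_j(v)\Big)$$
solves the heat equation. For $t\in[\frac12,1]$ we have $|H_j-S_j|\le CV_j(v,1)$. Let $\Omega_j$ consist of all $v$ with $|v|\ge r_j^{-1/2}$, together with all $v$ above which there is a point of $E$ with $|z|+|\lambda_j|\le C_0(1+|v|)^3$.

For $R\le r_j^{-1/2}$ the projection of $E\cap B_{2R}$ covers $\{|v|\le R\}$ up to a fraction $o(1)$, because $K\prec E$. By (6) and Chebyshev's inequality on dyadic annuli, $\Omega_j$ satisfies the density condition of Lemma 2 if $C_0$ is large. On $\Omega_j\times[\frac12,1]$, $|H_j|$ is bounded by a fixed polynomial in $|v|$. For the first kind of points this follows from $|H_j|\le C(r_j^{-m}+|v|)r_j^{-2}$, and for the second kind from (7). Lemma 2 gives $|S_j(\zeta,1)|\le Ce^{C|\zeta|^2}$.

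To treat $t=R^2$, divide $(v,w)$ by $R$ and replace $\epsilon_j$ by $\epsilon_jR^{2\gamma}$. This preserves (6), with the same $C$ if $R\ge1$ and with a locally bounded constant otherwise. Cauchy's estimates and the equation for $S_j$ give a smooth subsequential limit $S$. It is analytic in $v$ and obeys the bounds stated for $\Psi$. Set
$$\Psi=S+|g|^2/2t,\qquad b=V-|g|^2-t|\nabla g|^2.$$
Then (4) and (a) hold, and (7) gives (5) and (b). Expansion in Hermite polynomials shows
$$b_0=\int\Phi_t(v-v_1)|z_1|^2d\sigma-|g|^2-t|\nabla g|^2\ \ge\ \tfrac12t^2|\nabla^2g|^2,\tag{8}$$
so that $b\ge b_0$.

Suppose the limit is trivial. Then $\Gamma$ is the graph of an affine map $\ell$ and $V=G_t|\ell|^2$. Expanding the square gives $\int_{B_2}|z-\ell(v)|^2d\nu_j\to0$. By (7), $\lambda_j-\lambda(v)\to0$ in measure and $|\lambda_j|\le C(1+|z|^2)$ on $B_2\cap E$. Hence $\int_{B_2\cap E}|\lambda_j-\lambda(v)|\,d\nu_j\to0$. Since $v$ is an affine function of $y'$ up to $O(\sqrt{\epsilon_j}|z|)$, this proves (c). □

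### 2.2. Decay below the critical rate

The system (4), (5) has no nontrivial solutions of subquadratic growth.

**Proposition 2** *If $\gamma<1$, the limit is trivial.*

**Proof:** We let $t=R^2\to\infty$. We use repeatedly that a finite-dimensional space of functions on $\Gamma$ is closed under pointwise limits. At each point of $\Gamma$, (5) and (a) give $\lambda=S(0,t)+\nabla S(0,t)\cdot v+o(1)$. Thus $\lambda$ is affine in $v$. The function $D=2t(\Psi-\lambda)$ is nonnegative and satisfies
$$D=|z-g|^2\ \text{ on }\Gamma,\qquad(\partial_t-\tfrac12\Delta)(D/t)=b/t^2\ge b_0/t^2.\tag{9}$$
If $z$ is an affine function of $v$ on $\Gamma$, then $D=0$ and $b=0$. Suppose that it is not.

Subtracting an affine function of $v$ from $z$ changes neither $D$ nor $b_0$. We may therefore discard the directions in which $z$ is affine. By the growth bound, the remaining components of $z$ are linearly independent modulo polynomials in $v$. Let $\pi_t$ be the Taylor polynomial of degree five of $W=D-|g|^2$ at $v=0$. Since $\nabla^6W=O(R^{2\gamma-4})$,
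$$|z|^2-2z\cdot g(v,t)=\pi_t(v)+o(1/t)\quad\text{pointwise on }\Gamma.\tag{10}$$

*Step 1: $z$ grows sublinearly.* We have $g(v,t)=g(0,t)+O(R^\gamma)$. If $|g(0,t)|/R^\gamma$ were unbounded, dividing (10) by $|g(0,t)|$ would show that a nontrivial combination of the components of $z$ is a polynomial. Hence $D(v_0,t)=O(R^{2\gamma})$ for a fixed $(v_0,z_0)\in\Gamma$. A nonnegative supersolution dominates its Duhamel integral, so
$$\frac{D(v_0,3t)}{3t}\ge\int_t^{2t}G_{3t-s}b_0(\cdot,s)(v_0)\frac{ds}{s^2}\ge\frac c{tR^m}\min_\ell\int_{|v|\le R}|z-\ell(v)|^2d\sigma.$$
The slopes of the minimizers at $R$ and $2R$ thus differ by $O(R^{\gamma-1})$, and their values at $0$ by $O(R^\gamma)$. After we subtract the limiting linear map, the mean of $|z|^2$ over $|v|\le R$ is $O(R^{2\gamma})$. In particular $\nabla g\to0$.

*Step 2: $|z|$ is constant.* Now (10) reads $2z\cdot g(0,t)+\pi_t(v)\to|z|^2$. By linear independence $g(0,t)$ converges. We subtract its limit from $z$. Then $|z|^2$ is a nonnegative polynomial of subquadratic growth. So $|z|=\rho$ for a constant $\rho>0$. Also $|\nabla^ig|\le C_iR^{-i}$, $g(0,t)\to0$ and $D(0,t)\to\rho^2$.

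*Step 3: the contradiction.* Choose a sequence $t\to\infty$ along which $t\,\partial_tD(0,t)\to0$ and $t\nabla^2g(0,t)\to N$. Inserting the identity in (8) and $D=W+|g|^2$ into (9) gives
$$-t\,\Delta W(0,t)\ge4\rho^2+o(1).$$
Multiplying (10) by $t$ gives
$$t(\rho^2-\pi_t(v))-2t\,z\cdot\big(g(0,t)+\nabla g(0,t)v\big)\ \to\ z\cdot N(v,v).$$
Hence $z\cdot N(v,v)=\pi(v)+z\cdot\ell(v)$ on $\Gamma$, with $\ell$ affine and $\pi$ a polynomial, necessarily of degree at most two.

On functions of the form (polynomial) $+\ z\,\cdot$ (affine map), the Laplacian at $0$ of the polynomial is a well-defined linear functional. Indeed, if such a function vanishes on $\Gamma$, the polynomial grows linearly and is affine. Therefore $\Delta\pi=\lim(-t\Delta W(0,t))\ge4\rho^2$. Integrating the identity for $z\cdot N(v,v)$ against $t^{-1}\Phi_t(v)\,d\sigma$ and passing to the limit gives $|N|^2=\frac12\Delta\pi\ge2\rho^2$.

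On the other hand, let $q(v)=N(v,v)-\operatorname{tr}N$ and let $X$ be standard Gaussian. Since $|q|$ is not constant,
$$|N|^2=\lim\int\Phi_t(v)\,z\cdot q(v/\sqrt t)\,d\sigma\le\rho\,\mathbb E|q(X)|<\rho\,(\mathbb E|q(X)|^2)^{1/2}=\sqrt2\,\rho|N|.$$
This is a contradiction. □

**Proposition 3** *Let $0<\beta<1$ and $\beta\le\alpha$. There is a constant $C$ with the following property. If $x\in K$, $r\le1$, $\epsilon\ge r^{2\alpha}$ and $e(x,Rr)\le\epsilon R^2$ for all $R\ge1$, then $e(x,sr)\le C\epsilon s^{2\beta}$ for all $s\le1$. In particular*
$$e(x,s)\le Cs^{2\beta}\quad\text{for all }x\in K,\ s>0.\tag{11}$$

**Proof:** Otherwise there are data for which $e(x_j,s_jr_j)/(\epsilon_js_j^{2\beta})\to\infty$. We may choose $s_j$ so that this quotient is at least half of its supremum over $[s_j,1]$. By (E2), $s_j\to0$. By (E1), $\epsilon_j'=2e(x_j,s_jr_j)\to0$. Then $(x_j,s_jr_j,\epsilon_j')$ is a $\gamma$-sequence for $\gamma=\max(\beta,\frac34)$. Propositions 1 and 2 give $\epsilon_j'=o(\epsilon_j')$ along a subsequence, which is absurd. □

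Decay of the excess gives smoothness as follows. Suppose that $e(x,s)\le\Lambda s^{2\beta}$ for $s\le s_0$ on a subset of $K$, where $0<\beta\le1$. By (E3) the minimizers $\ell$ converge, as $s\to0$, to the tangent $\ell_x$ of $M$. If $\beta>\frac12$, the minimizers $a$ converge to some $a_x$ with $a_x(x')=p(x)$. For two points of the subset with $s=|x-y|\le s_0/2$ we have, on $B(x',s)$,
$$|\ell_x-\ell_y|\le C\sqrt\Lambda\,s^{1+\beta},\qquad|a_x-a_y|\le C\Lambda s^{2\beta}\ \ (\text{if }\beta>\tfrac12).\tag{12}$$
The minimizers at scale $s$ are equally close to $\ell_x,a_x$. These are the hypotheses of Whitney's extension theorem (Stein, 1970, Ch. VI), which gives extensions of class $C^{1,\beta}$ and $C^{1,2\beta-1}$. The extension operator is linear and reproduces affine functions. On a ball centered in the set it uses only the data in a fixed multiple of that ball.

### 2.3. The critical rate

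For $\gamma=1$ Proposition 2 fails, because curvature and density can cancel as in (1). We show that this cancellation can hide unbounded curvature only on a null set.

**Proposition 4** *If $\alpha=1$, then $\sup_re(x,r)/r^2<\infty$ for $P$-a.e. $x\in K$.*

**Proof:** Suppose that the supremum is infinite on a compact set $K_1\prec K$ of positive measure. We may assume that $x_*\in K_1$ and that $x_*'=0$ is a density point of the projection $K_1'$. Let $A,\tilde A$ be the matrices of Section 2.1 for the tangent at $x_*$. Let $F\in C^{1,3/4}$ and $\Theta\in C^{1,1/2}$ be the Whitney extensions of $\ell_x$ and $a_x$, $x\in K$, given by (11) with $\beta=\frac34$. Put
$$\hat F(v)=\tilde A^{-1}F(Av),\qquad\hat\Theta(v)=\Theta(Av)/p(x_*).$$

*Two martingales.* For a $C^1$ map $f$ define the distribution
$$\mathcal N(f)=\sum_{i,i'}\partial_i\partial_{i'}(\partial_if\cdot\partial_{i'}f)-\Delta|\nabla f|^2.$$
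It is continuous under local $C^1$ convergence and equals $|\Delta f|^2-|\nabla^2f|^2$ for smooth $f$. So it does not change when an affine map is added to $f$.

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]^m$. For small $\rho$ let $\xi=\rho\sum_i2^{-i}U_i$, and let $\phi_n$ be the conditional density of $\xi$ given $U_1,\dots,U_n$. It is a rescaled translate of one fixed function, a product of Fabius bumps, which is $C^\infty$ as an infinite convolution of uniform densities. Its support is a cube $Q_n$ of half side $\rho_n=2^{-n}\rho$, and it is positive inside $Q_n$. The cubes are nested. Since $\phi_n$ is a martingale, so are
$$Y_n=\rho\,\big\langle\tfrac14\mathcal N(\hat F)-\Delta\hat\Theta,\ \phi_n\big\rangle,\qquad Z_n=-\rho^2\big\langle\mathcal N(\hat\Theta),\ \phi_n\big\rangle.$$
The Hölder bounds give $Y_0=O(\rho^{1/2})$ and $Z_0=O(\rho)$.

Call $Q_n$ *good* if some $x\in K_1$ has $x'\in AQ_n$, and every such $x$ satisfies $e(x,r)\le r^2/\rho$ for all $r\ge\rho_n$. By (11), $Q_0$ is good for small $\rho$. Let $\tau$ be the first $n$ for which $Q_n$ is not good.

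*Limits of the stopped values.* Consider any sequence of values $\rho\to0$, outcomes, and indices $1\le n\le\tau$, and number it by $j$. Choose $x_j\in K_1$ with $x_j'\in AQ_{n-1}$, and put $r_j=\rho_{n-1}$ and $\epsilon_j=r_j^2/\rho$. This is a $1$-sequence. By (E2), Proposition 3 applies at every point of $K\cap B(x_j,Rr_j)$ with $r=r_j$ and $\epsilon=C_R\epsilon_j$. By (12) and the locality of the extension, the functions
$$\frac{\tilde A^{-1}(F-\ell_j)(x_j'+r_jAv)}{r_j\sqrt{\epsilon_j}},\qquad\frac{(\Theta-a_j)(x_j'+r_jAv)}{p(x_*)\,\epsilon_j}$$
are locally bounded in $C^{1,1/2}$. Along a subsequence they converge locally in $C^1$. Since $K_1\prec K$, $A_j\to A$ and $\tilde A_j\to\tilde A$, the first limit is a map $f$ with graph $\Gamma$, and the second is $\lambda$. Consequently $(Y_n,Z_n)$ converges to
$$Y=\big\langle\tfrac14\mathcal N(f)-\Delta\lambda,\ \phi\big\rangle,\qquad Z=-\langle\mathcal N(\lambda),\phi\rangle,$$
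where $\phi$ is a copy of the bump, positive on an open cube $Q$. In particular the stopped martingales are bounded uniformly in small $\rho$.

*If the limit is nontrivial, then either $Y>0$, or $Y=0$ and $Z>0$.* Differentiate (5) in $t$ and complete the square:
$$\partial_t\Psi=-\frac{f-g}t\cdot\partial_tg-\frac{|f-g|^2}{2t^2}\le\tfrac12|\partial_tg|^2=\tfrac18|\Delta g|^2.$$
By (4) and (8), $\partial_t\Psi\ge\frac12\Delta\Psi+\frac14|\nabla^2g|^2$. Together these give
$$\tfrac14\mathcal N(g)-\Delta\Psi\ \ge\ \tfrac14|\nabla^2g|^2.$$
As $t\to0$, $g\to f$ locally in $C^1$, and $\Psi\to\lambda$ locally uniformly by (5). So $\frac14\mathcal N(f)-\Delta\lambda$ is a nonnegative distribution and $Y\ge0$.

Suppose that $Y=0$. Then $f$ equals an affine map $\ell$ on $Q$, and $\lambda$ is harmonic on $Q$. Shrinking the support of $\phi$ and using Fatou's lemma gives $Z\ge\int_Q\phi\,|\nabla^2\lambda|^2$. If also $Z\le0$, then $\lambda$ is affine on $Q$. Applying the heat operator to (5) on $Q$ then gives
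$$b=-|\ell-g|^2-t|\nabla(\ell-g)|^2\le0.$$
Hence $b_0=0$ on $Q$, which forces $f=\ell$ everywhere. Then $\lambda=\Psi$ is analytic, hence affine everywhere, and $b\equiv0$ by (4). So the limit is trivial.

*Conclusion.* The event $\mathcal E=\{A\xi\in K_1'\}$ has probability tending to one as $\rho\to0$. On $\mathcal E$ the time $\tau$ is finite, and some $x\in K_1$ with $x'\in AQ_\tau$ has $e(x,r)>r^2/\rho$ for an $r\in[\rho_\tau,2\rho_\tau]$. Take $n=\tau$ and choose this point as $x_j$. By (E2), $e(x_j,r_j)\ge2^{-m-4}\epsilon_j$, so the limit is nontrivial by Proposition 1(c).

Thus any weak limit of the conditional laws of $(Y_\tau,Z_\tau)$ given $\mathcal E$ is carried by $\{Y>0\}\cup\{Y=0,\,Z>0\}$. By optional stopping and boundedness it has mean $(0,0)$. No such probability measure exists. □

We can now state the main result.

**Theorem 2** *Let $P$ be any Borel probability measure on $\mathbb{R}^d$ and $0<\alpha\le1$. Up to a $P$-null set, the $\alpha$-scaling points form a countable union of sets $E_i$ with the following properties. On $E_i$ the exponent $l$ is a constant integer $m_i$. The set $E_i$ lies in an $m_i$-dimensional submanifold $M_i$ of class $C^{1,\alpha}$, and on $E_i$ the measure $P$ has a density with respect to the volume of $M_i$. If $\alpha=1$, the submanifolds and the densities can be taken of class $C^2$.*

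**Proof:** By Lemma 1 it suffices to treat $K$. For $\alpha<1$ use (11) with $\beta=\alpha$ and (12). For $\alpha=1$, Proposition 4 covers almost all of $K$ by the sets on which $e(x,r)\le nr^2$ for all $r$. On each of them, (12) with $\beta=1$ expresses $y''$ and $p$ as $C^{1,1}$ functions of $y'$. A $C^{1,1}$ function agrees with a $C^2$ function outside a set of arbitrarily small measure (Federer, 1969, 3.1.15). □

### 2.4. Higher order

For uniform expansions we start from the following result.

**Theorem 3 (Preiss et al., 2009)** *Let $m$ be a positive integer and let $\Sigma=\operatorname{supp}P$ be compact. Suppose that for some $a>0$ we have $P(B(x,\theta r))/P(B(x,r))=\theta^m+O(r^a)$, uniformly in $x\in\Sigma$ and $\theta\in[\frac12,1]$. Then $\Sigma$ is an $m$-dimensional $C^{1,\beta}$ submanifold, for some $\beta>0$, outside a closed $\mathcal H^m$-null set which is empty if $m\le2$.*

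**Theorem 4** *Let $k(s)=(1-s)_+^J$, let $\Sigma=\operatorname{supp}P$ be compact, $l>0$ real and $N\ge2$ an integer. Suppose that, uniformly in $x\in\Sigma$,*
$$I(x,h)=h^l\Big(\sum_{i=0}^{N-1}c_i(x)h^{2i}+O(h^{2N})\Big),\qquad c_0>0.\tag{13}$$
*Then $l$ is an integer $m$. Outside a closed $P$-null set, which is empty if $m\le2$, $\Sigma$ is an $m$-dimensional submanifold of class $C^{N,\beta}$ and $P$ has a positive density of class $C^{N-1,\beta}$, for every $\beta<1$. If (13) holds for every $N$, both are $C^\infty$.*

No regularity of the coefficients $c_i$ is assumed.

**Proof:** Evaluating (13) at $N$ fixed values of $h$ shows that the $c_i$ are bounded. By (3), $u(x,t)$ is uniformly a polynomial in $t$ of degree less than $N$, up to $O(t^N)$. Its constant term $p$ is continuous and positive. By Lemma 1, $l=m$ is an integer.

As a function of $h^2$, $h^{2J}I(x,h)/J!$ is a $J$-fold primitive of the monotone function $P(B(x,h))$. Taking $J$-th differences with step $h^{2+2/(J+1)}$ gives
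$$P(B(x,h))=p(x)\omega_mh^m\big(1+O(h^{2/(J+1)})\big).$$
So Theorem 3 applies, and Assumption 1 holds with $\alpha=1$ near each regular point.

For non-integer $s$, let $(H_s)$ be the statement that locally on the regular set $\Sigma\in C^{1+s}$ and $p\in C^s$. By (11) and (12), $(H_{3/4})$ holds. It suffices to show that $(H_s)$ with $\frac34\le s<N$ implies $(H_{s'})$ for non-integer $s'<s_1:=\min(N,s+\frac14)$. All constants below are locally uniform in the base point.

*Step 1: a quadratic estimate.* Write $\Sigma$ near a point as the graph of $f$ over its tangent plane, and write $P=q(v)\,dv$. Extend $f\in C^{1+s}$ and $q\in C^s$ to $\mathbb{R}^m$ with compact support. Split $f=f_0+f_1$ and $q=q_0+q_1$, where $f_0,q_0\in C_c^\infty$ agree with the Taylor polynomials near $0$. Then $|\nabla f_0|\le C|v|$ and $|\nabla f_1|+|q_1|\le C|v|^s$. With $t=\tau^2$ and $d_i=(f_i(v+\tau\zeta)-f_i(v))/\tau$, put
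$$\tilde u(v,t)=\int\Phi_1(\zeta)\,e^{-|d_0+d_1|^2/2}\,q(v+\tau\zeta)\,d\zeta.$$
This function is bounded. For small $|v|$ it equals $u((v,f(v)),t)$ up to an error smaller than every power of $t$. With $\varrho=|v|+|\tau\zeta|$, the factor multiplying $\Phi_1$ is
$$e^{-|d_0|^2/2}(q_0+q_1-q_0\,d_0\cdot d_1)-\tfrac12q(0)|d_1|^2+O\big((\varrho^{2s+1}+\varrho^{3s})(1+|\zeta|)^3\big).\tag{14}$$

Let $r<R$ be small and $n>N$. Define
$$\chi_R(v)=R^{-m}e^{-\sqrt{1+|v|^2/R^2}},\qquad\mathcal Q_r=(1-G_{r^2})^n,\qquad\mathcal D\psi=\sum_{i=0}^{2n}(-1)^i\binom{2n}i\psi(ir^2),$$
and let $\|\cdot\|_R$ be the norm of $L^2(\chi_R)$. We apply $\mathcal D$ to $t\int\chi_R\tilde u\,dv$. By the expansion of $u$, the result is $O(R^{2N+2})$. The three terms of (14) contribute as follows.

- The error term contributes $O(R^{2+2s+1/2})$.
- In the first term, each summand contains at most one of the rough factors $q_1(v+\tau\zeta)$, $f_1(v+\tau\zeta)$, $f_1(v)$. After a translation of $v$, the variable $\tau$ occurs only in smooth factors. We obtain a smooth even function of $\tau$ whose derivative of order $4n$ is $O(R^{-4n})$. Its contribution is $O((r/R)^{4n})$.
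- For the second term, $t\int\Phi_1|d_1|^2d\zeta=G_t|f_1|^2-2f_1\cdot G_tf_1+|f_1|^2$. Here $\mathcal DG_t=\mathcal Q_r^2$ and $\int\chi_R\mathcal Q_r^2|f_1|^2=O((r/R)^{4n})$.

Since $q(0)>0$, we conclude that
$$\Big|\int\mathcal Q_r(\chi_Rf_1)\cdot\mathcal Q_rf_1\Big|\le CR^{2+2s_1}+C(r/R)^{4n}.\tag{15}$$

*Step 2: moving the weight.* Let $r<\rho<R$. The function $f_2=f_1-\mathcal Q_\rho f_1$ has $i$-th derivatives $O(\rho^{-i})$. So $\mathcal Q_r(\chi_Rf_2)$ and $\chi_R\mathcal Q_rf_2$ are $O((r/\rho)^{2n})$ in $L^1$. For the remaining part $\psi=\mathcal Q_\rho f_1$ we use
$$\big\|\chi_R^{-1}\mathcal Q_r(\chi_R\psi)-\mathcal Q_r\psi\big\|_R\le C(r/R)\|\psi\|_R,$$
which follows from $|\nabla\log\chi_R|\le1/R$. Then (15) gives
$$\|\mathcal Q_rf_1\|_R^2\le C(r/R)^2\|\mathcal Q_\rho f_1\|_R^2+C(r/\rho)^{2n}+CR^{2+2s_1}.$$
Fix a small $\eta>0$, then an integer $n_1\ge(1+s_1)/\eta$, and then $n\ge n_1(1+s_1)/\eta$. Iterating over the scales $R^{1+\eta+i\eta/n_1}$, $0\le i\le n_1$, gives $\|\mathcal Q_rf_1\|_R^2\le CR^{2+2s_1}$ for $r=R^{1+2\eta}$. Since $\chi_r\le(R/r)^m\chi_R$, for small enough $\eta$ we obtain
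$$\|\mathcal Q_rf_1\|_r\le Cr^{1+s'}\quad\text{for all small }r.$$

*Step 3: the submanifold.* With $G=G_{\rho^2}$ we have $\mathcal Q_{2\rho}-\mathcal Q_\rho=((1+G+G^2+G^3)^n-1)\mathcal Q_\rho$. So the $i$-th derivatives of $(\mathcal Q_{2\rho}-\mathcal Q_\rho)f_1$ are $O(\rho^{1+s'-i})$ on $B_\rho$. Take $i=\lceil1+s'\rceil$ and sum over $\rho=r,2r,\dots$ up to size one. This shows that $\nabla^i(f_1-\mathcal Q_rf_1)=O(r^{1+s'-i})$ on $B_r$.

Thus $f$ is within $Cr^{1+s'}$ of a polynomial of degree $i-1$ in quadratic mean on $B_r$. Comparing dyadic scales shows that one polynomial, with bounded coefficients, works for all $r$. By the implicit function theorem the same approximation holds in fixed graph coordinates. Locally uniform mean-square polynomial approximation of a non-integer order characterizes the Hölder class of that order (Campanato, 1964). Hence $\Sigma\in C^{1+s'}$.

*Step 4: the density.* The factor in (14) also equals
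$$e^{-|d_0|^2/2}q_0+q_1+O\big((\varrho^{s+1}+\varrho^{2s})(1+|\zeta|)^2\big).$$
Apply $\mathcal D$ to $\tilde u(v,t)$ itself, extended continuously to $t=0$. The first term integrates to a smooth even function of $\tau$. For small $|v|$ we get $|\mathcal Q_r^2q_1(v)|\le C(r+|v|)^{s+3/4}$, and so $\|\mathcal Q_r^2q_1\|_r\le Cr^{s'}$. The argument of Step 3 gives polynomial approximation of $q$ to order $s'$. The area element and the changes of coordinates are now $C^{s'}$ or better, so $p\in C^{s'}$. □

Conversely, a smooth positive density on a closed smooth submanifold satisfies (13) for all $N$. To see this, use the Morse lemma to write $|x-y|^2=|v|^2$ and expand the density in $v$. Thus (13) characterizes smooth closed curves and surfaces with smooth positive densities.

## 3. The Algorithm

Theorem 2 turns the usual log-log plot into a criterion for the manifold assumption. Let $X_1,\dots,X_n$ be an i.i.d. sample from $P$.

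### 3.1. First Step: Computing the local correlation sums

At a point $x$ compute $I_n(x,h)=\frac1n\sum_ik(|x-X_i|^2/h^2)$ for $h_n\le h\le1$, where $h_n=n^{-1/(2d+5)}$.

### 3.2. Second Step: Fitting a line

Compute the weighted residual
$$T_n(x)=\min_{l,b\in\mathbb{R}}\ \sup_{h_n\le h\le1}h^{-2}\,\big|\log I_n(x,h)-l\log h-b\big|.$$

**Corollary 1** *Let $P$ have no atoms. For $P$-a.e. $x$, $T_n(x)$ converges almost surely to a constant $T(x)\in[0,\infty]$. Up to a null set, $\{T<\infty\}$ is covered by countably many $C^2$ submanifolds, and on this set the fitted slope converges to their dimension. If $P$ has a smooth positive density on a closed smooth submanifold, then $T<\infty$ almost everywhere.*

**Proof:** For $P$-a.e. $x$ we have $I(x,h)\ge c(x)h^d$ for $h\le1$, by differentiation of measures. The Dvoretzky–Kiefer–Wolfowitz inequality for the distances $|x-X_i|$ gives $\sup_h|I_n-I|=O(\sqrt{\log n/n})$ almost surely. So replacing $I_n$ by $I$ changes $T_n$ by $O(h_n^{-d-2}\sqrt{\log n/n})=o(1)$.

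After this replacement, compactness in $(l,b)$ shows that $T_n$ increases to the corresponding minimum over $0<h\le1$. That minimum is finite exactly at the $1$-scaling points, where $(l,b)$ is uniquely determined. Now apply Theorem 2 and (1). □

## 4. Examples

We test the sharpness of the theorems on explicit measures.

### 4.1. Sums of sinusoids

Let $n_i=2^{4^i}$, and let $P$ be normalized arc length on the graph of
$$f(v)=\sum_i2^{-i}n_i^{-1-\alpha}\sin(n_iv),\qquad 0\le v\le1.$$
Since $f\in C^{1,\alpha}$, an arc of length $s$ has a chord of length $s(1+O(s^{2\alpha}))$. So every interior point is an $\alpha$-scaling point.

The third difference of $f$ with step $\pi/n_i$ has modulus $2^{3-i}n_i^{-1-\alpha}|\sin n_iv|+O(n_i^{-5/2})$. Looking near a density point, we see that $f$ cannot agree on a set of positive measure with a function of Hölder order greater than $1+\alpha$. The exponent in Theorem 2 is therefore optimal for every $\alpha\le1$.

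### 4.2. A power curve and the light cone

Let $J=0$ and $0<\epsilon<1$. Take a closed curve which is the graph of $|v|^{N+1+\epsilon}$ near the origin and smooth elsewhere, with $P=c\,dv$ near the origin and a smooth positive density elsewhere. For $h\le|v|/2$, rescaling gives $I/(2ch)=\Xi(h^2/v^2,|v|^{2N+2\epsilon})$ with $\Xi$ smooth and $\Xi(\cdot,0)=1$. For $h\ge|v|/2$, both $I/(2ch)$ and its Taylor polynomial in $h^2$ are $1+O(h^{2N})$. So (13) holds, and no Hölder order above $N+1$ can be claimed in Theorem 4.

On the cone $y_4^2=y_1^2+y_2^2+y_3^2$, every ball centered on the cone has volume exactly $\omega_3h^3$ (Kowalski & Preiss, 1987). Closing the cone smoothly away from its vertex shows that the singular set in Theorem 4 can be nonempty for $m=3$.

### 4.3. A rough curve hidden by outliers

**Proposition 5** *Let $k(s)=e^{-s}$ and $0<\beta<1$. There is a probability measure on $\mathbb{R}^3$ which satisfies (13) pointwise almost everywhere for every $N$, with $l(x)\in\{1,3\}$, and for which $\{l=1\}$ has positive mass and meets every $C^{3,\beta}$ curve in a null set.*

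**Proof:** We use coordinates $(v,w)\in\mathbb{R}\times\mathbb{R}^2$ and a unit vector $\mathbf e\in\mathbb{R}^2$. Fix $0<\epsilon<\beta/4$ and integers $N_n>n/\epsilon$. The lengths $1=L_0\gg L_1\gg\dots$ have integer ratios and are chosen successively, each small enough for the estimates below. Put $r_n=L_n^{1+\epsilon}$ and $b_n=L_n^{3+4\epsilon}$. Let $s_n(v)=\pm1$ alternate on consecutive intervals of length $L_n$, and let $f_n=\sum_{i\le n}b_is_i\mathbf e$.

The polynomials $1$ and $|w\mp\mathbf e|^{2i}$, $1\le i\le N_n$, are linearly independent. So there is a functional $\Lambda$ on the polynomials of degree at most $2N_n$ which equals $1$ on the first of them and $0$ on the others. Represent the functional
$$\pi\mapsto\Lambda(\pi(b_n\,\cdot))-\pi(\pm b_n\mathbf e)$$
by a density $o_n^\pm$ which is a polynomial of degree at most $2N_n$ on the annulus $r_n/2\le|w\mp b_n\mathbf e|\le r_n$ and zero elsewhere.

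This functional kills polynomials that are radial about $\pm b_n\mathbf e$. So $o_n^\pm$ has mean zero on every circle about that point. By scaling, $|o_n^\pm|\le C_nb_n/r_n^3\le2^{-n-1}$, where $C_n$ denotes constants independent of $L_n$. The two measures $\delta_{\pm b_n\mathbf e}+o_n^\pm dw$ have the same moments up to degree $2N_n$.

For $n\le\infty$ let $\mu_n$ be the signed measure whose slice over $v\in[0,1]$ is
$$\delta_{f_n(v)}+\sum_{i\le n}o_i^{s_i(v)}(w-f_{i-1}(v))\,dw.$$
Let $P$ be the normalized sum of $\mu_\infty$ and Lebesgue measure on a large ball. Near almost every point off the graph of $f_\infty$, $P$ has a positive polynomial density. This gives (13) with $l=3$.

On the graph take $m=1$ and put $u_n(v,t)=(\Phi_t*\mu_n)(v,f_n(v))$. For almost every $v$ and all large $n$, the distance from $v$ to $L_n\mathbb{Z}$ is at least $L_n/n^2$. We compare $u_n$ with $u_{n-1}$ for such $v,n$ and for $t\le1$.

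Apart from the segment through $(v,f_{n-1}(v))$, the mass of $\mu_{n-1}$ lies at distance at least $1/C_n$ from that point. Its contribution therefore changes by at most $C_n(b_n/r_n)t^n$. The contribution of the segment would not change at all if $s_n$ were constant on it, because of the vanishing circular means. By the matching moments, the slices of opposite sign cause an error of at most
$$C_n(r_n^2/t)^{N_n}e^{-L_n^2/(2n^4t)}\le C_nL_n^{2\epsilon N_n-2n}\,t^n.$$
Thus $|u_n-u_{n-1}|\le2^{-n}t^n$ if $L_n$ is small. Each $u_n$ equals $1$ up to all orders in $t$, so the same holds for $u_\infty$. Lebesgue measure adds $2\pi t$, again up to all orders. This gives (13) with $l=1$.

Within an interval of length $L_{n-1}$, the fourth difference of $f_\infty$ with step $L_n$ has modulus at least $b_n$, which is much larger than $L_n^{3+\beta}$. As in Section 4.1, $f_\infty$ agrees with no $C^{3,\beta}$ map on a set of positive measure. □

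## 5. Discussion

We have shown that the quadratic bias in the analysis of Hein and Audibert forces the geometric structure from which they derived it. Wherever the local correlation integral follows a power law to that accuracy, the data lie on $C^2$ submanifolds up to a null set, with no prior assumption on dimension, reach or density. Density and curvature may cancel in (1), but they cannot hide unbounded curvature on a set of positive mass.

The results are asymptotic and their constants come from compactness arguments. They are therefore consistent with the observation that a fixed finite sample cannot separate noise from high curvature. One question remains open. Almost everywhere expansions of all orders give $C^2$ by Theorem 2 and fail to give $C^{3,\beta}$ by Proposition 5, and we do not know the exact threshold.
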